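# Sharp Limits of the Kantorovich Mechanism for Monotone Queries on Independent Users

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kantorovich mechanism attains pufferfish privacy by scaling noise to the longest move in an optimal transport plan. For independent users this length is at most the sensitivity of the query, and the two agree for sums. This paper determines how much smaller it can be when the query is monotone and all $V$ users are protected. If the users flip fair coins, the largest ratio is $(\ln 2+o(1))V\ln V$. If they throw fair $m$-sided dice, it is $(2+o(1))V(c_m\ln V+\ln\ln m)$ for an explicit $c_m$. The upper bound has a version for every full-support product prior, and it also limits the relaxed sufficient condition for Laplace noise, whichever coupling is used. For fair dice with fixed $m$ and a fixed privacy budget, the same factor is the worst-case growth of the pure privacy loss when two monotone queries are released. We also find the order of the best signal-to-noise ratio, and the smaller limits for queries that treat users symmetrically.

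## 1 INTRODUCTION

A curator who publishes a statistic must decide how much noise to add. Differential privacy scales the noise to the *query sensitivity* $\triangle_f$, the largest change that one user can cause (Dwork et al., 2006). This protects each user from an adversary who knows all the other records. An adversary who knows only their distribution faces more uncertainty, so less noise may suffice.

*Pufferfish privacy*: Kifer and Machanavajjhala (2014) made the adversary's prior part of the privacy definition. Song et al. (2017) showed that Laplace noise may then be scaled to an $\infty$-Wasserstein distance between conditional distributions of the answer. Ding (2022) identified this distance with the longest move in the Kantorovich transport plan, which we call the *Kantorovich sensitivity* $\kappa_f$. The same paper gave a relaxed condition that averages over the plan, and Yang et al. (2026) turned it into a calibration algorithm. Pierquin et al. (2024) extended Wasserstein calibration to Rényi divergences.

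*Independent users*: Ding (2022) also studies $V$ independent users, and describes $\kappa_f$ and $\triangle_f$ as equivalent for every deterministic query and every prior. What is derived there is $\kappa_f\le\triangle_f$, with equality for separable queries, and the privacy guarantees need only this inequality. The later multi-user study of Ding et al. (2025) treats separable queries too.

The *question* is how much the transport plan can save on other queries. Some restriction is needed, since the parity of fair coins has $\kappa_f=0$. We consider monotone queries, a class that includes counts, quantiles, maximum flows and shortest-path lengths. We know of no earlier bound on the saving for this class.

### 1.1 Our Contributions

Let $\sigma_f$ be the standard deviation of the answer. The table gives the largest possible ratios under the uniform prior on $\{1,\dots,m\}^V$, as $V\to\infty$. Here $c_m=\max_{1\le a\le m}\frac am\ln\frac ma$, and *anonymous* means invariant under permutations of the users.

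| Queries | Largest $\triangle_f/\kappa_f$ | Largest $\sigma_f/\kappa_f$ |
|---|---|---|
| separable (known) | $1$ | $\Theta(\sqrt V)$ |
| anonymous and monotone | $1$ for $m=2$; $\Theta(V\ln\ln m)$ for $m\ge3$ | $\Theta(\sqrt V)$ |
| monotone | $(2+o(1))V(c_m\ln V+\ln\ln m)$ | $\Theta(V/\ln V)$ |

1. We bound $\triangle_f/\kappa_f$ for every monotone query and every full-support product prior. An explicit query attains the bound under the uniform prior, including its leading constant.
2. All our upper bounds for monotone queries still hold when Laplace noise is calibrated by the relaxed condition, even with the best coupling.
3. For the uniform prior and fixed $m$ and $\epsilon$, we determine the worst-case loss of two monotone releases. With fair coins, two releases of budget $\epsilon$ can jointly lose $(\ln2+o(1))\epsilon V\ln V$, and no more.
4. We determine the order of the best signal-to-noise ratio, with and without anonymity.

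These limits concern calibration by transport plans. They are not lower bounds for all private mechanisms, since some queries are private with no noise at all (Bhaskar et al., 2011).

The longer proofs are outlined in the main text and given in full in the supplementary material. Logarithms are natural, and implied constants are absolute.

## 2 PUFFERFISH PRIVACY

Let $V,m\ge2$ and $[m]=\{1,\dots,m\}$. User $i$ holds $S_i\in[m]$. Under the prior $\rho$, the $S_i$ are independent and each value has positive probability. The answer to a query $f\colon[m]^V\to\mathbb R$ is $X=f(S)$. We protect the values of all users.

**Definition 1** (Kifer and Machanavajjhala, 2014). A release $Y$ is *$\epsilon$-pufferfish private* if $P_{Y|S_i}(y|a,\rho)\le e^\epsilon P_{Y|S_i}(y|b,\rho)$ for all $i$, all $a,b\in[m]$ and all $y$.

When several priors are admitted, the noise must suit each of them. Our limits then apply as soon as one prior is of the above type. Our constructions are for the single uniform prior.

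A query is *monotone* if it is nondecreasing in each coordinate. Its sensitivity $\triangle_f$ is the maximum of $|f(s)-f(s')|$ over $s,s'$ that differ in one coordinate.

### 2.1 Laplace Noise and Its Calibration

Let $Y=X+N_\theta$, where $N_\theta$ is independent of $S$ and has density $\frac1{2\theta}e^{-|z|/\theta}$. Write $P_{i,a}$ for the law of $X$ given $S_i=a$.

**Definition 2.** A scale $\theta>0$ is *certified* at budget $\epsilon$ if, for every $i$ and every ordered pair $(a,b)$, some coupling $(X,X')$ of $P_{i,a}$ and $P_{i,b}$ satisfies
$$\mathbb E\big[e^{|X-X'|/\theta}\,\big|\,X\big]\le e^\epsilon .$$

This is the relaxed condition of Ding (2022, Theorem 2) for Laplace noise, with the coupling left free. It implies $\epsilon$-pufferfish privacy because $P_{N_\theta}(y-X')\le P_{N_\theta}(y-X)e^{|X-X'|/\theta}$.

## 3 LIMITS OF THE KANTOROVICH MECHANISM

We first convert a transport plan into a bound on influences. Isoperimetric inequalities then limit the range of the query.

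### 3.1 Preliminaries

The Kantorovich plan $\pi^*$ matches equal quantiles of $P_{i,a}$ and $P_{i,b}$. Define
$$\kappa_f=\max_{i,a,b}\ \max_{(x,x')\in\operatorname{supp}(\pi^*)}|x-x'|,\qquad \bar\kappa_f=\max_{i,a,b}\ \min_\pi\ \max_{x\in\operatorname{supp}(P_{i,a})}\mathbb E_\pi\big[|X-X'|\,\big|\,X=x\big],$$
where $\pi$ ranges over all couplings of $P_{i,a}$ and $P_{i,b}$. The second quantity is a worst-case form of a weak transport cost (Gozlan et al., 2017).

The plan $\pi^*$ minimizes the longest move, so $\bar\kappa_f\le\kappa_f\le\triangle_f$. The Kantorovich mechanism uses $\theta=\kappa_f/\epsilon$. By Jensen's inequality,
$$\theta\ge\bar\kappa_f/\epsilon\quad\text{for every certified }\theta. \tag{1}$$

We have $\kappa_f=\triangle_f$ when $f(s)=\sum_if_i(s_i)$, and also when $m=2$ and $f$ is anonymous and monotone. In both cases, keeping the other users fixed is already the quantile coupling.

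Let $F$ and $F_{i,a}$ be the distribution functions of $X$ and $P_{i,a}$. For monotone $f$, the function $F_{i,a}$ is nonincreasing in $a$. Hence $F_{i,m}\le F\le F_{i,1}$, and
$$\kappa_f\le d\iff F_{i,1}(t)\le F_{i,m}(t+d)\ \text{ for all }i,t. \tag{2}$$

The *influence* of user $i$ at level $t$ is $I_i(t)=F_{i,1}(t)-F_{i,m}(t)$. Put
$$\bar I=\frac1V\sum_iI_i,\qquad G(t)=\int_{-\infty}^tF,\qquad G_{i,a}(t)=\int_{-\infty}^tF_{i,a}.$$

### 3.2 From Transport to Influence

**Lemma 1.** If $f$ is monotone and $\bar\kappa_f\le1$, then for all $i$ and $t$,

(a) $G_{i,1}(t)\le G_{i,m}(t+1)$;

(b) $\int_{-\infty}^tI_i\le\int_t^{t+1}F$.

*Proof.* Couple $X\sim P_{i,1}$ and $X'\sim P_{i,m}$ so that $\mathbb E[X'|X]\le X+1$. Jensen's inequality gives $\mathbb E[(t+1-X')_+|X]\ge(t-X)_+$. Taking expectations proves (a). Then
$$\int_{-\infty}^tI_i=G_{i,1}(t)-G_{i,m}(t)\le\int_t^{t+1}F_{i,m}\le\int_t^{t+1}F.\qquad\square$$

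### 3.3 The Largest Noise Reduction

Let $\varphi(u)=u\ln(1/u)$. Associate with the prior the numbers
$$p=\min_{i,a}\Pr(S_i=a),\qquad \Lambda=\max\{0,\ln\ln(1/p)\},\qquad c=\max_{i,\ B\subseteq[m]}\varphi(\Pr(S_i\in B))\le\frac1e,$$
and
$$\Gamma=2cV\ln V+2(V+1)\Lambda+8V.$$
The uniform prior has $p=1/m$ and $c=c_m$. Fair coins have $\Gamma=(\ln2)V\ln V+8V$.

**Theorem 1** (limit on noise reduction). For every full-support product prior and every monotone query $f$,
$$\triangle_f\le\max f-\min f\le\Gamma\,\bar\kappa_f.$$
In particular, every certified scale satisfies $\theta\ge\triangle_f/(\Gamma\epsilon)$.

*Proof sketch.* Normalize $\bar\kappa_f=1$. By Lemma 1, $F$ must grow quickly wherever influences are large. The Loomis–Whitney inequality brings $\ln(1/F)$ down to $O(V)$ within a distance of about $V\Lambda$. An entropy inequality brings it down to $1$ within a further $cV\ln V+O(V)$. The upper tail is symmetric. See Section B. $\square$

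**Theorem 2** (the limit is attained). Under the uniform prior there is a monotone integer-valued query with
$$\kappa_f=1,\qquad\triangle_f=(1-o(1))\Gamma,$$
where $o(1)\to0$ as $V\to\infty$, uniformly in $m\ge2$.

*Proof sketch.* We build nested level sets, each satisfying (2) against the next with a little slack. Long runs of high values give about $cV\ln V$ levels. The second smallest value gives about $V\Lambda$ more, and reflection doubles the count. The slack lets us alter the query on a rare event, so that one user can move it across its whole range. See Section C. $\square$

**Remark 1.** The exact differential privacy parameter of Laplace noise is $\triangle_f/\theta$. A certified release of a monotone query is therefore $\Gamma\epsilon$-differentially private, even if the assumed prior is wrong. Theorem 2 shows that this fallback guarantee is asymptotically tight for the uniform prior.

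### 3.4 Releasing Two Queries

Pufferfish privacy need not compose. Bai et al. (2026) use parities of fair coins to reveal a whole database from two releases that each leak nothing about any single bit. For certified releases of monotone queries the loss is finite, and we can identify its worst case.

**Theorem 3** (two releases).

(a) Under any full-support product prior, release two monotone queries with independent Laplace noises, each certified at budget $\epsilon$. The joint release is $(1+\Gamma)\epsilon$-pufferfish private.

(b) Fix $m$ and $\epsilon>0$, take the uniform prior, and let $V\to\infty$. There are two monotone queries whose releases by the Kantorovich mechanism, each at budget $\epsilon$, have joint privacy loss $(1-o(1))\Gamma\epsilon$.

*Proof sketch.* Part (a) follows from the bound on the range. For (b), two versions of the query in Theorem 2 agree whenever a chosen user holds $1$. When that user holds $m$, they can take opposite extreme values. See Section D. $\square$

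The loss in (b) is exhibited on rare outputs, so the statement concerns pure privacy only.

## 4 EXAMPLE

A simple query already saves a factor of order $V/\ln V$. It is a many-valued version of the tribes function of Ben-Or and Linial (1985).

Take the uniform prior and large $V$. User $i$ votes yes if $S_i>\lfloor m/2\rfloor$, which has probability $q\in[1/2,2/3]$. Let $k$ be the largest integer with $kq^{-k}\le V$. Put $\alpha=q^k\le1/3$ and $n=\lfloor1/\alpha\rfloor=\Theta(V/\ln V)$. Form $n$ disjoint committees of $k$ users. Let $X$ be the largest index of a committee that votes yes unanimously, or $0$ if there is none.

One vote can change $X$ from $0$ to $n$, so $\triangle_f=n$. Conditioning on one user changes the success probability of at most one committee, to a value in $[0,2\alpha]$. For integers $0\le j<n-3$, therefore,
$$F_{i,1}(j)\le(1-\alpha)^{n-j-1}\le(1-2\alpha)(1-\alpha)^{n-j-4}\le F_{i,m}(j+3).$$
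By (2), $\kappa_f\le3$.

The answer is also widely spread. We have $\Pr(X=0)\ge1/4$ and $\Pr(X>n/2)\ge1-e^{-1/3}>1/4$, so $\sigma_f\ge n/8$.

With $10240$ fair coins we get $n=1024$. At $\epsilon=1$, calibrating to $\triangle_f$ gives noise variance $2{,}097{,}152$. The Kantorovich mechanism needs at most $18$.

## 5 SIGNAL-TO-NOISE RATIO AND ANONYMITY

The Efron–Stein inequality gives $\sigma_f\le\triangle_f\sqrt V/2$. Calibrating to $\triangle_f$ thus limits the signal-to-noise ratio $\sigma_f^2/\mathrm{VAR}[N_\theta]$ to $O(\epsilon^2V)$. The example reaches order $\epsilon^2V^2/\ln^2V$. By (1) and the next theorem, no certified release of a monotone query does better.

**Theorem 4.** For every full-support product prior and every monotone query, $\sigma_f=O(\bar\kappa_fV/\ln V)$. Under the uniform prior and for large $V$, some monotone query has $\sigma_f/\kappa_f=\Omega(V/\ln V)$.

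*Proof sketch.* Outside a short set of levels, every influence is polynomially small. An inequality of Kahn–Kalai–Linial type then gains a factor $\ln V$ in the total influence, and Lemma 1 turns this gain into exponential tails. See Section E. $\square$

Anonymity removes this advantage. It also removes the $V\ln V$ term from Theorem 1.

**Theorem 5** (anonymous queries).

(a) For every full-support product prior and every anonymous monotone query,
$$\sigma_f=O(\sqrt V\,\bar\kappa_f),\qquad\triangle_f=O\big(V(1+\Lambda)\bar\kappa_f\big).$$

(b) Take the uniform prior and large $V$. A counting query has $\sigma_f/\kappa_f=\Omega(\sqrt V)$. For every $m\ge3$, some anonymous monotone query has $\triangle_f/\kappa_f=\Omega(V(1+\Lambda))$.

*Proof sketch.* For such a query, lowering one user from $m$ to $1$ compensates for any change by one other user. Each influence therefore dominates a vertex boundary, and vertex isoperimetry applies. See Section F. $\square$

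## 6 CONCLUSION

For monotone queries on fair dice, the Kantorovich plan can reduce the noise scale by a factor $(1-o(1))\Gamma$. Neither the relaxed condition nor another coupling can reduce the Laplace scale by more than $\Gamma$. For fixed $m$ and $\epsilon$, the largest saving on one release is asymptotically equal to the largest blow-up in privacy loss on two.

Our constructions assume that the adversary knows no user's value. If the adversary may know all the other values, the saving disappears. We leave open the largest saving when the adversary knows an intermediate number of them.

---

# Supplementary Material

## A KNOWN INEQUALITIES

For monotone $f$, the event $A=\{X\le t\}$ is decreasing. The influence $I_i(t)$ is the probability that the line through $S$ in direction $i$ meets both $A$ and its complement. We use four facts about product measures.

**Subadditivity of entropy** (Boucheron et al., 2013, Chapter 4). For $g\ge0$, let $\mathrm{Ent}(g)=\mathbb E[g\ln g]-\mathbb E[g]\ln\mathbb E[g]$. Then $\mathrm{Ent}(g)\le\sum_i\mathbb E\,\mathrm{Ent}_i(g)$, where $\mathrm{Ent}_i$ is taken over $S_i$ alone. For $g=1_A$, a constant line contributes $0$ and any other line at most $c$. Thus
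$$\varphi(F)\le cV\bar I. \tag{3}$$

**Loomis–Whitney inequality** (for product measures, Finner, 1992). The measures of the $V$ projections of $A$ that omit one coordinate have product at least $\Pr(A)^{V-1}$. Here these measures are the $F_{i,1}$, so the AM–GM inequality gives
$$\frac1V\sum_iF_{i,1}\ge F^{1-1/V}. \tag{4}$$

**Small influences** (Keller, 2011, Proposition 4, building on Kahn et al., 1988; Bourgain et al., 1992; Friedgut and Kalai, 1996). There is an absolute constant $c_0>0$ such that
$$\max_iI_i\le\delta\quad\Longrightarrow\quad V\bar I\ge c_0F(1-F)\ln(1/\delta). \tag{5}$$
Keller proves this on $[0,1]^V$, with $I_i$ replaced by the mean binary entropy of the measure of $A$ on a line in direction $i$. That quantity is at most $I_i$, and our product space is a coordinatewise image of $[0,1]^V$. So (5) follows.

**Harris's inequality** (Boucheron et al., 2013, Chapter 2). Two decreasing events are nonnegatively correlated.

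In the upper bounds we may assume $\bar\kappa_f\le1$ and $\min f=0$, by scaling and translation. *Reflection* means replacing each $S_i$ by $m+1-S_i$ and $X$ by $-X$. It preserves all hypotheses and exchanges the two tails.

## B PROOF of THEOREM 1

**The far tail.** For $t\ge0$, Lemma 1(a) and (4) give
$$G(t+1)\ge\frac1V\sum_iG_{i,m}(t+1)\ge\frac1V\sum_iG_{i,1}(t)\ge\int_{-\infty}^tF^{1-1/V}\ge G(t)F(t)^{-1/V}.$$
Since $F(t)\le G(t+1)$, it follows that $G(t+1)\ge G(t)^{V/(V+1)}$. Also $G(1)\ge p^V$. Iterating and using $V/(V+1)\le e^{-1/(V+1)}$, we obtain
$$G(t_0)\ge e^{-V},\qquad\text{where }t_0=1+\lceil(V+1)\Lambda\rceil. \tag{6}$$

**The near tail.** Let $t_1=\min\{t:F(t)>1/e\}$. We claim that
$$t_1\le t_0+cV\ln(2V)+2V. \tag{7}$$
Put $M(t)=\int_{-\infty}^t\varphi(F)$. By (3) and Lemma 1(b),
$$M(t-1)\le cVF(t)\quad\text{for all }t. \tag{8}$$

To prove (7), assume $t_1>t_0$ and let $t\in[t_0,t_1)$. As $\varphi$ increases on $[0,1/e]$,
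$$M(t)\le cVF(t)+\varphi(F(t))=\psi\big(\ln(1/F(t))\big),\qquad\text{where }\psi(L)=(cV+L)e^{-L}.$$
The function $\psi$ has negative derivative on $[1,\infty)$ and tends to $0$. Hence $M(t)=\psi(L(t))$ defines a continuous, piecewise smooth, decreasing function with $L(t)\ge\ln(1/F(t))\ge1$. Except at finitely many points,
$$-L'(cV+L-1)e^{-L}=M'=\varphi(F)\ge Le^{-L}.$$
Therefore $-(cV\ln L+L)'\ge1$, and so $t-t_0\le cV\ln L(t_0)+L(t_0)$.

Below $t_1$ we have $\varphi(F)\ge F$. Thus $M(t_0)\ge G(t_0)\ge e^{-V}\ge\psi(2V)$, where the last step uses $(c+2)V\le eV\le e^V$. So $L(t_0)\le2V$, which proves (7).

**The center.** Let $t_2=\max\{t:\Pr(X\ge t)>1/e\}$. By reflection, $\max f-t_2$ is also at most the right side of (7).

For $t_1<t<t_2$ we have $1/e<F(t)<1-1/e$, so $\varphi(F(t))>1/4$. By (8), $M(\infty)\le cV$, and hence $t_2-t_1\le4cV$. Adding the three lengths gives
$$\max f\le2cV\ln V+2(V+1)\Lambda+(2c\ln2+4c+4)V+4\le\Gamma.$$
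The claim about certified scales follows from (1). $\square$

## C PROOF of THEOREM 2

Throughout, $V$ is larger than an absolute constant. Put $w=\lceil\ln V\rceil$ and $\eta=w^{-1/2}$. For an increasing event $A$, write
$$\underline P(A)=\min_i\Pr(A|S_i=1),\qquad\overline P(A)=\max_i\Pr(A|S_i=m).$$

Steps 1 to 3 construct increasing events $U_1\supseteq\dots\supseteq U_R$, with $R\ge(1-o(1))\Gamma/2$, such that
$$\underline P(U_j)\ge(1+1/V)\overline P(U_{j+1}),\qquad\overline P(U_1)\le V^{-2},\qquad\underline P(U_R)\ge m^{-V/3}. \tag{9}$$
Steps 4 and 5 turn them into a query.

**Step 1: runs.** Choose a multiple $q$ of $1/m$ with $\varphi(q)=c$. We can take $q\in[1/4,1/2]$, because this interval contains $\lfloor m/2\rfloor/m$, the function $\varphi$ is concave, and $\varphi(1/4)=\varphi(1/2)$. Let $B_i=1\{S_i>(1-q)m\}$, with indices read cyclically.

List the users $1,\dots,V$ in order of their residue modulo $w$, breaking ties in a fixed way. Consider integers $n=kV+r$ with $w^2\le k\le V/w$ and $0\le r<V$. Set $\ell_j=k+1$ for the first $r$ users in the list and $\ell_j=k$ for the others. Define
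$$A_n=\bigcup_j\{B_j=\dots=B_{j+\ell_j-1}=1\},\qquad\lambda_n=(1-q)\sum_jq^{\ell_j},\qquad L_n=\ln(1/\lambda_n).$$
Passing from $n$ to $n+1$ increases one $\ell_j$ by one. So $A_{n+1}\subseteq A_n$, and
$$L_n=(1+O(1/w))\,k\ln(1/q),\qquad0<L_{n+1}-L_n=O(1/V). \tag{10}$$

Let $E_j=\{B_{j-1}=0,\ B_j=\dots=B_{j+\ell_j-1}=1\}$. These events have probabilities summing to $\lambda_n$. Since the $\ell_j$ differ by at most one, $A_n$ is the union of the $E_j$ and the event that all bits are $1$. Two distinct $E_j$ are disjoint if they involve a common bit, and independent otherwise. This remains true after conditioning on $S_i$.

Let $\beta_i$ be the sum of $\Pr(E_j)$ over those $j$ for which $E_j$ requires $B_i=1$. Such $j$ lie in a cyclic interval of $k+1$ users, which has $(k+1)/w+O(1)$ members in each residue class. The first $r$ users of the list consist of whole classes and part of one more. Their share of the interval is therefore $r/V+O(1/w+w/k)=r/V+O(1/w)$. With $x=k/V\le1/w$, this gives
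$$\beta_i\le(1+O(1/w))\,x\lambda_n.$$

Given $S_i=1$, the probabilities of the $E_j$ sum to a number in $[\lambda_n-\beta_i,2\lambda_n]$. Bonferroni's inequality and the union bound yield
$$\Pr(A_n|S_i=1)\ge\lambda_n-\beta_i-2\lambda_n^2,\qquad\Pr(A_n|S_i=m)\le\lambda_n+(1/q-1)\beta_i+q^{V-1}.$$
Both $\lambda_n\le V2^{-w^2}$ and $q^{V-1}/\lambda_n$ are $O(x/w)$. By (10), $x=(1+O(1/w))qL_n/(cV)$. Hence
$$\ln\underline P(A_n)\ge-L_n\Big(1+\frac{q+O(1/w)}{cV}\Big),\qquad\ln\overline P(A_n)\le-L_n\Big(1-\frac{1-q+O(1/w)}{cV}\Big). \tag{11}$$

Start from $n=w^2V$. As long as possible, move from $n$ to the first admissible $n'$ with $L_{n'}\ge\big(1+\frac{1+\eta}{cV}\big)L_n$. By (11),
$$\ln\frac{\underline P(A_n)}{\overline P(A_{n'})}\ge\frac{(\eta-O(1/w))L_n}{cV}\ge\frac2V.$$
By (10), each move multiplies $L_n$ by $1+(1+O(\eta))/(cV)$, and $L_n$ runs from $\Theta(w^2)$ to $\Theta(V/w)$. So we select $(1-o(1))cV\ln V$ events. Each satisfies $e^{-O(V/w)}\le\underline P\le\overline P\le V^{-3}$.

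**Step 2: the second smallest value.** If $\ln m<w^3$, then $\Lambda=o(\ln V)$ and the events of Step 1 already give (9). Suppose now that $\ln m\ge w^3$.

For $w^2\le y\le(\ln m)/3$, let $u=\lceil me^{-y}\rceil/m$. Then $e^{-y}\le u\le(1+V^{-2})e^{-y}<1$. Let $C_y$ be the event that at least $V-1$ users have $S_i>(1-u)m$. These events shrink as $y$ grows, and
$$\underline P(C_y)=u^{V-1}\ge e^{-(V-1)y},\qquad\overline P(C_y)\le Vu^{V-2}\le2Ve^{-(V-2)y}.$$

Select the values $y=w^2\big(1+\frac{1+\eta}V\big)^j$, $j\ge0$, that lie in the allowed range. Consecutive values $y<y'$ satisfy
$$\ln\frac{\underline P(C_y)}{\overline P(C_{y'})}\ge(\eta-4/V)y-\ln(2V)\ge1.$$
This gives $(1-o(1))V(\Lambda-O(\ln w))$ events, each with $\underline P\ge m^{-V/3}$.

**Step 3: joining the chains.** The first event $C$ of Step 2 has $\overline P(C)\le e^{-V}\le V^{-2}\underline P(A_n)$ for every selected $A_n$. List the events $A_n\cup C$, followed by the events of Step 2. Adding $C$ raises $\overline P(A_n)$ by a factor of at most $1+V^{-2}$, so (9) holds. As $V\ln w=o(V\ln V)$, the list has length at least $(1-o(1))\Gamma/2$.

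**Step 4: the lower tail.** Let $D_j$ be the image of $U_j$ under $s\mapsto(m+1-s_i)_i$. It is a decreasing event. Let $T_1\supseteq\dots\supseteq T_{2R}$ be the increasing events
$$(D_R\setminus U_1)^c,\ \dots,\ (D_1\setminus U_1)^c,\ U_1,\ \dots,\ U_R.$$
We claim that for all $i$ and $j<2R$,
$$\Pr(T_j|S_i=1)-\Pr(T_{j+1}|S_i=m)\ge\gamma:=\frac{m^{-V/3}}{2V}. \tag{12}$$

For $j>R$ this follows from (9). For $j=R$ the difference is at least $1-2V^{-2}$. For $j<R$, put $l=R-j$. By Harris's inequality and (9), the difference is
$$\Pr(D_l\setminus U_1|S_i=m)-\Pr(D_{l+1}\setminus U_1|S_i=1)\ge(1-V^{-2})\underline P(U_l)-\overline P(U_{l+1})\ge\frac{\overline P(U_{l+1})}{2V}\ge\gamma.$$

**Step 5: a pivotal user.** Let $h=\sum_j1_{T_j}$. Let $z^r$ be the vector whose first $r$ coordinates are $m$ and whose other coordinates are $1$. For $r\in\{\lfloor V/2\rfloor,\lfloor V/2\rfloor+1\}$, define
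$$f_r(s)=\begin{cases}2R&\text{if }s\ge z^r,\\0&\text{if }s\le z^{r-1},\\h(s)&\text{otherwise.}\end{cases}$$
The first two cases are disjoint, since they require $s_r=m$ and $s_r=1$ respectively. We have raised $h$ to $2R$ on an increasing event and lowered it to $0$ on a decreasing event, so $f_r$ is monotone.

Given the value of any one user, $f_r\ne h$ has probability at most $2m^{2-V/2}\le\gamma/2$. By (12) and (2), $\kappa_{f_r}\le1$. Equality holds because $f_r$ is integer-valued, monotone and nonconstant.

Finally, $z^{r-1}$ and $z^r$ differ in one coordinate, so $\triangle_{f_r}=2R\ge(1-o(1))\Gamma$. Theorem 1 gives $2R\le\Gamma$. $\square$

## D PROOF of THEOREM 3

(a) Fix an output $(y_1,y_2)$. Let $g_1(s)$ and $g_2(s)$ be the densities of the two releases at this output, given $S=s$. By Theorem 1 and (1), $\max g_2\le e^{\Gamma\epsilon}\min g_2$. The first release is $\epsilon$-pufferfish private, so
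$$\mathbb E[g_1g_2|S_i=a]\le e^{\Gamma\epsilon}(\min g_2)\,e^\epsilon\,\mathbb E[g_1|S_i=b]\le e^{(1+\Gamma)\epsilon}\,\mathbb E[g_1g_2|S_i=b].$$

(b) Let $r=\lfloor V/2\rfloor$. Release the queries $f_r$ and $f_{r+1}$ of Section C, each with $\theta=1/\epsilon$, and consider the output $(2R,0)$.

If $s_r=1$, neither $s\ge z^r$ nor $s\ge z^{r+1}$ holds, and $s\le z^{r-1}$ is equivalent to $s\le z^r$. So $f_r(s)=f_{r+1}(s)\in[0,2R]$. The joint density given $S_r=1$ is therefore exactly $(\epsilon/2)^2e^{-2R\epsilon}$.

On the other hand, $f_r(z^r)=2R$ and $f_{r+1}(z^r)=0$. The joint density given $S_r=m$ is thus at least $(\epsilon/2)^2m^{-V}$.

Both densities are continuous, so the privacy loss is at least $2R\epsilon-V\ln m$. For fixed $m$ and $\epsilon$ this is $(1-o(1))\Gamma\epsilon$, which matches (a). $\square$

## E PROOF of THEOREM 4

Section 4 proves the lower bound. For the upper bound, let $x_k=\min\{t:F(t)>2^{-k}\}$ for $k\ge1$.

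**Lemma 2.** Let $f$ be monotone with $\bar\kappa_f\le1$.

(a) If $\bar I\ge F/\tau$ on $[x_{k+1},x_k)$ outside a set of length $\ell$, then $x_k-x_{k+1}\le1+\ell+2\tau$.

(b) If all these gaps are at most $D$, both for $f$ and for its reflection, then $\sigma_f=O(D)$.

*Proof.* On the interval in (a) we have $2^{-k-1}<F\le2^{-k}$. Lemma 1(b) at $t=x_k-1$ gives
$$(x_k-x_{k+1}-1-\ell)\,2^{-k-1}/\tau\le2^{-k},$$
which is (a).

For (b), we have $\Pr(X<x_1-kD)\le2^{-k-1}$. Reflection gives the same bound for $\Pr(X>x_1'+kD)$, where $x_1'=\max\{t:\Pr(X\ge t)>1/2\}\le x_1$. So $\mathbb E(X-x_1)^2=O(D^2)$. $\square$

Put $r=V^{1/3}$. Some coupling of $P_{i,1}$ and $P_{i,m}$ has $\mathbb E|X-X'|\le1$, so Markov's inequality gives $F_{i,1}(t)\le F_{i,m}(t+r)+1/r$. Applying this at $t$ and at $t-r$, and using $F_{i,m}\le F\le F_{i,1}$, we get
$$I_i(t)\le F(t+r)-F(t-r)+2/r.$$

The function $F(t+r)-F(t-r)$ has integral $2r$. It therefore exceeds $1/r$ on a set of length at most $2r^2$. Outside this set, every influence is at most $3V^{-1/3}$.

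For large $V$, (5) lets us apply Lemma 2(a) for every $k$, with $\ell=2V^{2/3}$ and $\tau=O(V/\ln V)$. For bounded $V$, (3) gives the same conclusion with $\ell=0$ and $\tau=V$. Lemma 2(b) finishes the proof. $\square$

## F PROOF of THEOREM 5

### F.1 A Vertex-Isoperimetric Inequality

The next lemma is of a standard type, and its proof follows the inductive method of Talagrand (1993) and Bobkov and Götze (1999). We include it to have a one-sided form whose constant does not depend on the prior. Put
$$v(z)=\sqrt{1+\ln(1/z)},\qquad J(z)=z(v(z)-1),\qquad J(0)=0.$$

**Lemma 3.** Let $B$ be a subset of a product of $n$ finite probability spaces. Let $\partial B$ be the set of points outside $B$ at Hamming distance one from $B$. Then $\sqrt{2n}\,\Pr(\partial B)\ge J(\Pr(B))$.

*Proof.* We have $J'=v-1-\frac1{2v}$ and $0<-J''(z)\le\frac3{4zv(z)}$, so $J$ is concave. Let $T$ be its tangent line at $z_*\in(0,1]$. For $0\le z\le z_*$,
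$$T(z)-J(z)=\int_z^{z_*}(u-z)(-J''(u))\,du\le\frac{3(z_*-z)^2}{4z_*v(z_*)},$$
because $(u-z)/u\le(z_*-z)/z_*$ and $v(u)\ge v(z_*)$. Both $T(0)=z_*/(2v(z_*))$ and $T(z_*)$ are at most $z_*v(z_*)$. Thus $T+J\le2z_*v(z_*)$ on $[0,z_*]$, and
$$T(z)^2\le J(z)^2+2(z_*-z)^2. \tag{13}$$

We induct on $n$. The case $n=0$ holds since $J(0)=J(1)=0$. Let $B_a$ be the sections of $B$ along the last coordinate, with measures $z_a$. We may assume $z_*=\max_az_a>0$.

Let $e_a$ be the measure of the section of $\partial B$ at $a$. This section contains $\partial B_a$, and it contains $B_{a'}\setminus B_a$ for every $a'$. Hence $2(n-1)e_a^2\ge J(z_a)^2$ and $e_a\ge z_*-z_a$. By (13), $\sqrt{2n}\,e_a\ge T(z_a)$. Averaging over $a$ gives $\sqrt{2n}\Pr(\partial B)\ge T(\Pr(B))\ge J(\Pr(B))$. $\square$

### F.2 Upper Bounds

Fix $i$ and $t$. Let $B$ and $B'$ be the sections of $\{f\le t\}$ at $s_i=m$ and $s_i=1$, so that $B\subseteq B'$.

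Suppose $y\in B$, and let $y'$ differ from $y$ only at user $j$. Exchanging users $i$ and $j$ in $(s_i=1,y')$ gives a vector that is coordinatewise at most $(s_i=m,y)$. Anonymity and monotonicity imply $y'\in B'$. Thus $\partial B\subseteq B'\setminus B$, and Lemma 3 gives
$$I_i\ge J(F_{i,m})/\sqrt{2V}.$$

Suppose $0<F(t)\le2^{-k}$ with $k\ge1$. Either $I_i\ge F/2$, or $F/2<F_{i,m}\le F$. In the second case,
$$J(F_{i,m})\ge\frac F2\big(\sqrt{1+k\ln2}-1\big)\ge\frac{F\sqrt k}8.$$
Lemma 2(a) therefore applies with $\ell=0$ and $\tau=2+8\sqrt{2V/k}$, and gives
$$x_k-x_{k+1}\le5+16\sqrt{2V/k}. \tag{14}$$
By Lemma 2(b), $\sigma_f=O(\sqrt V)$.

For $k\ge V$ the gaps in (14) are at most $28$, so $G(x_k)\le56\cdot2^{-k}$. At $k=2V+6$ this is less than $e^{-V}$, and (6) gives $x_{2V+6}<t_0$. Summing (14) over $k\le2V+5$ yields $x_1\le t_0+O(V)$. By reflection and $x_1'\le x_1$,
$$\triangle_f\le\max f-\min f\le2(V+1)\Lambda+O(V).$$

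### F.3 Constructions

The number of users with $S_i>\lfloor m/2\rfloor$ has $\kappa_f=1$ and $\sigma_f^2\ge2V/9$. This proves the first claim of (b).

For the second claim, let $m\ge3$. Define $b_0=1$ and $b_{l+1}=\lceil\sqrt{mb_l}\rceil$, and put $u_l=b_l/m$. Let $K$ be the last index with $u_K\le2/3$. Then $K\ge1$, since $\lceil\sqrt m\rceil\le2m/3$. Moreover $\sqrt{u_{l-1}}\le u_l\le2\sqrt{u_{l-1}}$, which gives $u_l\le4m^{-2^{-l}}$. Hence $K=\Omega(1+\Lambda)$.

Let $N_l$ count the users with $S_i>m-b_l$. Put $r_0=\lceil0.95V\rceil$ and $Z_l=\{N_l\ge r_0\}$. For $l=K,K-1,\dots,1$ in turn, list the events
$$\{N_l\ge r\}\cup Z_{l-1},\qquad r=r_0,\ r_0+2,\ \dots,\quad r\le V-1.$$
End the list with $Z_0$. The events are nested, increasing and symmetric, and block $l$ starts with $Z_l$. Let $f$ be the sum of their indicators.

Since $\binom{V-1}{r_0-1}\le e^{0.2V}$ and $u_l\le2/3$, for large $V$ we have
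$$\overline P(Z_{l-1})\le\binom{V-1}{r_0-1}u_{l-1}^{r_0-1}\le e^{0.2V}u_l^{1.9V-2}\le u_l^{V-1}.$$

Let $W\sim\mathrm{Binomial}(V-1,u_l)$. Its mass function decreases on $[r_0,V-1]$, so $\Pr(W=r)\ge u_l^{V-1}$ there. The event indexed by $(l,r)$ has $\underline P\ge\Pr(W\ge r)$. Its successor in the list has
$$\overline P\le\Pr(W\ge r+1)+u_l^{V-1}\le\Pr(W\ge r).$$
By (2), $\kappa_f\le1$.

Finally, take the vectors $z^r$ of Section C. The vector $z^{r_0-1}$ lies in none of the listed events, while its neighbor $z^{r_0}$ lies in all of them. Therefore $\triangle_f\ge K(V-r_0)/2=\Omega(V(1+\Lambda))$. $\square$
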